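# A linear-to-tower gap for pattern learning in some recurrent functional-differential systems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The subject of this note is the boundedness hypothesis in Grossberg's pattern learning theorem [1]. We determine how far it can be relaxed in the recurrent excitatory networks

$$\dot x_i(t)=-\alpha x_i(t)+\sum_{k=1}^n\beta_kS_k(t)z_{ki}(t)+\theta_iI(t)\tag{1}$$

and

$$\dot z_{ji}(t)=-\bigl(u_j+w_jS_j(t)\bigr)z_{ji}(t)+v_jS_j(t)x_i(t),\tag{2}$$

$i,j=1,\dots,n$, where $n\ge2$, $S_j(t)=[x_j(t-\tau_j)-\Gamma_j]^+$, and $[\xi]^+=\max(\xi,0)$. The constants $\alpha,\beta_j,v_j,\tau_j$ are positive, while $\Gamma_j,u_j,w_j\ge0$ and $u_j+w_j>0$. The choices $w_j=0$ and $u_j=0$ give the two excitatory learning laws of [1]. The *pattern* $\theta$ is a probability vector, and the input $I$ is continuous and nonnegative.

Initial data are always continuous and nonnegative, with $x_i(0)>0$ and $z_{ji}(0)>0$. Put $\tau=\min_j\tau_j$. On successive intervals of length $\tau$ the system is linear, so it has a unique solution, defined and positive for all $t\ge0$.

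Write $x=\sum_ix_i$ and $z_j=\sum_iz_{ji}$. Learning is read from the probability vectors $X=(x_i/x)_i$ and $y_j=(z_{ji}/z_j)_i$. Their limits, when they exist, are denoted by $Q$ and $P_j$. For (1) and (2), Theorem 1 of [1] reads as follows.

*Suppose that the solution is bounded, and that for some $K_1,K_2>0$*

$$\int_T^{T+t}I(s)e^{-\alpha(T+t-s)}\,ds\ge K_1\qquad(T\ge0,\ t\ge K_2).\tag{3}$$

*Then all the limits exist, $Q=\theta$, and $P_j=\theta$ whenever $\int_0^\infty S_j=\infty$.*

Condition (3) asks only that practice be strong enough, so one might regard boundedness as a technicality. We show that it conceals a very large gap. Suppose the network learns a pattern lying outside the convex hull of its initial probability vectors. Then either the mean input is at most an explicit constant, or, along a sequence of times $t\to\infty$, the cumulative input exceeds a tower of exponentials of height $t/\tau-O(1)$. The height is best possible in every network (1), (2). The constant cannot be lowered by any fixed factor over the class.

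Learning theorems, sufficient conditions for boundedness, and the dependence of output on entropy are developed by Grossberg in [2] and [3]. The equations for $X$ and $y_j$ in §4 are his. As I recall, [3] also admits unbounded solutions under hypotheses on quotients such as $I/x$, and the sufficient condition in Proposition 1 below is of that kind. Such hypotheses involve the unknown solution, whereas the conditions in our theorems bear on the input.

Runaway excitation under Hebbian learning is well known [4]. So is the possibility that a lag replaces blow-up by iterated exponential growth; see [5] for difference equations. Lemma 4 adapts a method for bounding Lyapunov exponents of cooperative systems [6]. Lemma 6 adapts ideas on balanced averaging from [7] and [8] to a case where only one of the two balance inequalities is available. I know of no earlier lower bound of the present kind for the input.

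## 2. Main results

Call $\theta$ *new* for given initial data if it is not in the convex hull of $X(0),y_1(0),\dots,y_n(0)$. For example, if these vectors are all uniform, then every nonuniform pattern is new. A lower bound needs some such restriction, since a network that starts with all these vectors equal to $\theta$ keeps them so under every input.

Define the towers $T_0=1$, $T_{k+1}=e^{T_k}$, and let $\log^*\xi$ be the least $k\ge0$ with $\xi\le T_k$. The input is measured by

$$J(t)=\int_0^tI(s)\,ds,\qquad \bar I=\limsup_{t\to\infty}\frac{J(t)}t,\qquad h(I)=\limsup_{t\to\infty}\Bigl(\log^*J(t)-\frac t\tau\Bigr).$$

Let $\psi_j(s)=\beta_jv_js^2/(u_j+w_js)$ for $s>0$, and $\psi_j(0)=0$. Each $\psi_j$ is continuous and increases strictly to infinity. Hence there is a unique $I^*>0$ such that

$$\sum_{j=1}^n\psi_j\bigl([\theta_jI^*/\alpha-\Gamma_j]^+\bigr)=\alpha.\tag{4}$$

**THEOREM 1.** *Let $\theta$ be new for the initial data, and suppose that $X(t)\to\theta$. Then either*

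(a) *the solution is bounded and $\bar I\le I^*$, or*

(b) *the solution is unbounded and $h(I)>-\infty$.*

Consider any constant input greater than $I^*$, or $I(t)=t$, or $e^t$, or any fixed iterate of the exponential. Each satisfies (3). Yet by Theorem 1 each fails to teach $\theta$ from *every* initial state for which $\theta$ is new.

The next theorem identifies exactly the inputs for which boundedness can be dropped from Grossberg's theorem.

**THEOREM 2.** *Let the coefficients and the pattern $\theta$ be given.*

(a) *If $h(I)=+\infty$, then $Q=P_1=\dots=P_n=\theta$ for all initial data.*

(b) *If $h(I)<+\infty$, then for every positive probability vector $\eta$ and every $\varepsilon>0$ there are initial data for which $X(t)$ and all $y_j(t)$ stay within $\varepsilon$ of $\eta$ for all $t\ge0$.*

(c) *For any given initial data there is an input with $\log^*J(t)=t/\tau+O(1)$ for which $Q=P_1=\dots=P_n=\theta$.*

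*In particular, $X(t)\to\theta$ for all initial data if and only if $h(I)=+\infty$.*

Informally, an overexcited network rehearses its own memory, and the intensity of rehearsal is exponentiated once in each lag. The input is heard only if it keeps pace. To make this precise, let $\kappa_j$ be the positive root of $\kappa^2+w_j\kappa=\beta_jv_j$, and put

$$a=\max(\alpha,u_1,\dots,u_n),\qquad L_j=2\Gamma_j+\frac{2(2\alpha+a+a\alpha\tau_j)}{\kappa_j}.$$

These constants do not depend on the pattern, the input, or the initial data.

**PROPOSITION 1.** *If a solution is bounded, then $x_j(t)<L_j$ for all $j$ and all $t\ge0$, and $\bar I\le I^*$.*

*If it is unbounded, then $\log^*x(t)\ge t/\tau-O(1)$, all the limits exist, and $Q=P_1=\dots=P_n$. This common limit is $\theta$ if $\int_0^\infty I/x=\infty$. When $\theta$ is new, that condition is also necessary.*

It is suggested in [1] that any cell with $\theta_j>0$ can be made to learn by practice strong enough or long enough to carry it over its threshold. That argument presupposes boundedness. For patterns of high contrast the two requirements are incompatible, and alternative (a) of Theorem 1 disappears.

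**THEOREM 3.** *Suppose that $\theta_jL_m<\theta_m\Gamma_j$ for some $j$ and $m$, and that $\theta$ is new for the initial data. If $Q=P_j=\theta$, then $h(I)>-\infty$.*

When $\Gamma_j>0$, the inequality holds for every pattern in which $\theta_j$ is sufficiently small. By Theorem 2 such a pattern can still be taught to all the cells, but when it is new this takes an input of tower size.

It remains to test the constant $I^*$. Take the network for which energy-entropy dependence is discussed in [1], namely

$$\beta_j=\beta,\quad v_j=v,\quad u_j=u>0,\quad \tau_j=\tau,\quad w_j=\Gamma_j=0.\tag{5}$$

Then (4) gives

$$I^*=\alpha\Bigl(\frac{\alpha u}{\beta v\,\Omega}\Bigr)^{1/2},\qquad \Omega=\sum_i\theta_i^2.$$

Define the *capacity* as the supremum of $\bar I$ over the inputs that admit at least one bounded solution. Put $c_0=2/(3\sqrt3)$.

**THEOREM 4.** *Under (5) the capacity equals $cI^*$, where $c$ depends only on $\alpha\tau$ and $u/\alpha$. Moreover:*

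(a) $c_0\le c\le\min(1,\,c_0e^{\alpha\tau/2})$.

(b) *The largest constant input that admits a bounded solution is $c_0I^*$.*

(c) *If $u=\alpha$, then $c\to1$ as $\alpha\tau\to\infty$. More precisely, given $0<\varepsilon<1$, for all sufficiently large $\alpha\tau$ there is a periodic input with $\bar I\ge(1-\varepsilon)I^*$ that admits a bounded solution.*

*For the input $c_0I^*$, and for the periodic inputs constructed in (c), all sufficiently small initial data give bounded solutions with $Q=\theta$, and with $P_j=\theta$ whenever $\theta_j>0$.*

Thus the capacity is exactly proportional to $\Omega^{-1/2}$, so the more ordered the pattern, the less energy the network can accept. For short lags no schedule of practice does appreciably better than a steady one. For long lags and $u=\alpha$, spaced practice does better by a factor tending to $3\sqrt3/2$, and no larger factor is ever possible under (5). Small initial data include data for which $\theta$ is new, so $I^*$ cannot be replaced in Theorem 1 by $(1-\varepsilon)I^*$. We do not determine $c$ for general $\alpha\tau$ and $u/\alpha$.

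## 3. Growth of the potentials

We use freely the comparison principle for *cooperative* linear systems, those whose off-diagonal coefficients are nonnegative. Their transition matrices are nonnegative, so differential inequalities can be integrated. By (1),

$$x_i(t)\ge x_i(s)e^{-\alpha(t-s)}\qquad(0\le s\le t).\tag{6}$$

If $x$ is bounded then so are all the $z_{ji}$, by (2) and $u_j+w_j>0$.

**LEMMA 1.** *For all $i,j$ and $0\le s\le t$,*

$$x_i(t)\ge\tfrac12x_i(s)\exp\Bigl(\kappa_j\int_s^tS_j-a(t-s)\Bigr).\tag{7}$$

*If $x_m(s)\ge L_m$ for some $m$ and some $s\ge0$, then every $x_i(t)\to\infty$. In particular, this happens for every unbounded solution.*

PROOF. The column vector $Y=e^{at}(x_i,z_{ji})^{\mathsf T}$ satisfies

$$\dot Y\ge S_j(t)MY,\qquad M=\begin{pmatrix}0&\beta_j\\ v_j&-w_j\end{pmatrix}.$$

Hence $Y(t)\ge e^{\sigma M}Y(s)$, where $\sigma=\int_s^tS_j$. The matrix $e^{\sigma M}$ is nonnegative, and its upper left entry is

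$$\frac{(\kappa_j+w_j)e^{\kappa_j\sigma}+\kappa_je^{-(\kappa_j+w_j)\sigma}}{2\kappa_j+w_j}\ge\tfrac12e^{\kappa_j\sigma}.$$

This proves (7).

Now let $\xi=x_m(s)\ge L_m$ and $s'=s+\tau_m+1/\alpha$. By (6) and $1-e^{-1}>1/2$,

$$\kappa_m\int_{s+\tau_m}^{s'}S_m\ge\frac{\kappa_m}\alpha\Bigl(\frac\xi2-\Gamma_m\Bigr)\ge2+a(s'-s).$$

So (7) gives $x_m(s')\ge2\xi$. Repeat the argument from $s'$, and use (6) at the intermediate times. It follows that $x_m\to\infty$, hence $S_m\to\infty$. Then (7) with $j=m$ shows that every $x_i\to\infty$. ∎

**LEMMA 2.** *Choose $m$ with $\tau_m=\tau$. There is a $\xi_0>1$, depending only on the coefficients, such that if $s\ge0$ and $x_m(s)\ge\xi_0$, then*

$$\log^*x(t)\ge\log^*\bigl(x_m(s)^{1/4}\bigr)+\frac{t-s-2}\tau-1\qquad(t\ge s).\tag{8}$$

PROOF. Put $\xi=x_m(s)$ and $\delta=\xi^{-1/2}$. By (6) and (7),

$$x_m(s+\tau+\delta)\ge\tfrac12\xi\exp\bigl(\kappa_m\delta(\xi e^{-\alpha\delta}-\Gamma_m)-a(\tau+\delta)\bigr).$$

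The exponent is asymptotic to $\kappa_m\xi^{1/2}$ as $\xi\to\infty$. Choose $\xi_0$ so that the right side is at least $\exp(4\xi^{1/4})$ for all $\xi\ge\xi_0$, and so that $\xi_0^{3/4}\ge e^{\alpha(\tau+1)}$.

Define $s_0=s$, $\rho_k=x_m(s_k)^{1/4}$, and $s_{k+1}=s_k+\tau+\rho_k^{-2}$. By induction, $\rho_{k+1}\ge e^{\rho_k}\ge2\rho_k$. Therefore

$$\log^*\rho_k\ge\log^*\rho_0+k,\qquad s_k\le s+k\tau+2.$$

If $s_k\le t\le s_{k+1}$, then (6) gives $x(t)\ge\rho_k^4e^{-\alpha(\tau+1)}\ge\rho_k$, and also $k\ge(t-s-2)/\tau-1$. This is (8). ∎

From now on write $G=I/x$.

**LEMMA 3.** *If $\int_0^tG=O(t)$ as $t\to\infty$, then $\log^*J(t)\le t/\tau+O(1)$.*

PROOF. Below, $C_1,\dots,C_4\ge1$ are independent of $k$. Let $\int_0^{k\tau}G\le C_1k$ for all $k\ge0$. The function $N=x+\sum_jz_j$ satisfies

$$\dot N\le\bigl(C_2\max_jS_j+G\bigr)N.$$

Let $M_k$ be the largest of $k+1$, the maximum of $N$ on $[0,k\tau]$, and the maxima of the initial functions. On $[0,(k+1)\tau]$ every $S_j\le M_k$, so there

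$$\log N\le\log N(0)+C_2(k+1)\tau M_k+C_1(k+1).$$

Hence $M_{k+1}\le\exp(C_3M_k^2)$. Take $C_4\ge C_1$ with $C_4\ge2C_3+\log C_4$, and put $R_k=C_4M_k^2$. Then $R_{k+1}\le e^{R_k}$, and so $\log^*R_k\le k+\log^*R_0$. Finally $J(k\tau)\le C_1kM_k\le R_k$, and $J$ is nondecreasing. ∎

**LEMMA 4.** *If the solution is bounded, then $\bar I\le I^*$.*

PROOF. Since $I\le\dot x+\alpha x$, the number $\bar I$ is finite. Choose times $t\to\infty$ along which $J(t)/t\to\bar I$ and the averages of $x_j$ and $S_j$ over $[0,t]$ converge, say to $\bar x_j$ and $\bar S_j$. Averaging $\dot x_j\ge-\alpha x_j+\theta_jI$ gives $\bar x_j\ge\theta_j\bar I/\alpha$. A fixed lag does not change the limiting average of a bounded function, so

$$\bar S_j\ge[\bar x_j-\Gamma_j]^+\ge[\theta_j\bar I/\alpha-\Gamma_j]^+.\tag{9}$$

For constants $\lambda_j\ge0$, put $V=\log x+\sum_j\lambda_j^2\log z_j$. By the inequality of the arithmetic and geometric means,

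$$\begin{aligned}\dot V&=-\alpha+G+\sum_j\Bigl[S_j\Bigl(\beta_j\frac{z_j}x+\lambda_j^2v_j\frac x{z_j}\Bigr)-\lambda_j^2(u_j+w_jS_j)\Bigr]\\&\ge-\alpha+\sum_j\Bigl[2\lambda_j(\beta_jv_j)^{1/2}S_j-\lambda_j^2(u_j+w_jS_j)\Bigr].\end{aligned}$$

Since $V$ is bounded above, the limiting average of the last expression is at most zero. Take $\lambda_j=(\beta_jv_j)^{1/2}\bar S_j/(u_j+w_j\bar S_j)$, with $\lambda_j=0$ if $\bar S_j=0$. This gives $\sum_j\psi_j(\bar S_j)\le\alpha$. By (9) and (4), $\bar I\le I^*$. ∎

## 4. Limits of the probabilities

Differentiation gives

$$\dot X=\sum_jF_j(y_j-X)+G(\theta-X),\qquad \dot y_j=H_j(X-y_j),\tag{10}$$

where $F_j=\beta_jS_jz_j/x$ and $H_j=v_jS_jx/z_j$. Fix a solution and regard these coefficients as known functions of $t$. For any vector $\nu$, the functions $e_0=\nu\cdot(X-\theta)$ and $e_j=\nu\cdot(y_j-\theta)$ satisfy the cooperative system

$$\dot e_0=\sum_jF_j(e_j-e_0)-Ge_0,\qquad \dot e_j=H_j(e_0-e_j).\tag{11}$$

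Let $U(t,s)$, $t\ge s$, be the transition matrix of (11) with the term $Ge_0$ deleted. It is a stochastic matrix, indexed by $0,\dots,n$. All norms below are Euclidean.

**LEMMA 5.** (a) *If $\theta$ is at distance $d>0$ from the convex hull of $X(0),y_1(0),\dots,y_n(0)$, then $|X(t)-\theta|$ and all $|y_j(t)-\theta|$ are at least $d\exp(-\int_0^tG)$.*

(b) *If $X(0)=y_1(0)=\dots=y_n(0)=\eta$, then $|X(t)-\eta|$ and all $|y_j(t)-\eta|$ are at most $2\int_0^tG$.*

PROOF. (a) Choose a unit vector $\nu$ for which $e_k(0)\ge d$ for $k=0,\dots,n$. The vector with all components equal to $d\exp(-\int_0^tG)$ is a subsolution of (11), so it stays below $e(t)$.

(b) The vectors $X-\eta$ and $y_j-\eta$ vanish initially. They solve the system with transition matrix $U$, forced in component $0$ by $G(\theta-X)$. Now use variation of constants, $0\le U_{k0}\le1$, and $|\theta-X|\le2$. ∎

**LEMMA 6.** *If the solution is unbounded, then $X,y_1,\dots,y_n$ have a common limit. This limit is $\theta$ if $\int_0^\infty G=\infty$.*

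PROOF. By Lemma 1 every $S_j\to\infty$. The ratio $r_j=z_j/x$ satisfies

$$\dot r_j\le\alpha r_j+S_j(v_j-\beta_jr_j^2).$$

Once $S_j\ge1$, the right side is negative whenever $\beta_jr_j^2>v_j+\alpha r_j$. So $r_j$ is bounded. Since $F_j=\beta_jS_jr_j$ and $H_j=v_jS_j/r_j$, there is a constant $K>0$ such that

$$F_j(t)\le KH_j(t)\quad(t\ge0),\qquad \int_0^\infty H_j=\infty.\tag{12}$$

We claim that

$$U_{00}(t,s)\ge\gamma:=(K+1)^{-n}\qquad(t\ge s\ge0).\tag{13}$$

Fix $t$ and put $p_k(\sigma)=U_{0k}(t,t-\sigma)$. This probability vector starts at $(1,0,\dots,0)$. It obeys the adjoint equations

$$\frac{dp_j}{d\sigma}=F_jp_0-H_jp_j\le H_j(Kp_0-p_j)\qquad(j\ge1),$$

with coefficients evaluated at $t-\sigma$. Consider the polytope of probability vectors such that

$$\sum_{j\in A}p_j\le1-(K+1)^{-|A|}\qquad\text{for every }A\subseteq\{1,\dots,n\}.$$

Suppose that at some point of the polytope equality holds for a set $A$ of size $l\ge1$. Then $p_0\le(K+1)^{-l}$. For $j\in A$, the constraint for $A\setminus\{j\}$ gives

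$$p_j\ge(K+1)^{1-l}-(K+1)^{-l}\ge Kp_0.$$

So the derivative of $\sum_{j\in A}p_j$ is nonpositive at that point. The adjoint field also preserves the simplex, so it lies everywhere in the tangent cone of the polytope. By Nagumo's invariance theorem, $p$ stays in the polytope. Taking $A=\{1,\dots,n\}$ proves (13).

Now let $e$ be a nonnegative solution of (11). By comparison with constant vectors, $\mu(t)=\max_ke_k(t)$ is nonincreasing. Call its limit $\mu_\infty$. Variation of constants and (13) give, for $t\ge s$,

$$e_0(t)\le\mu(s)-\gamma\bigl(\mu(s)-e_0(s)\bigr)-\gamma\int_s^tGe_0.$$

Since $\int_0^\infty H_j=\infty$, the second equation of (11) gives $\limsup e_j\le\limsup e_0$. Hence $\mu_\infty\le\limsup e_0$. Letting $t\to\infty$, we obtain

$$\gamma\bigl(\mu(s)-e_0(s)\bigr)+\gamma\int_s^\infty Ge_0\le\mu(s)-\mu_\infty.$$

The right side tends to zero as $s\to\infty$. Thus $e_0\to\mu_\infty$, and then every $e_j\to\mu_\infty$. Also $\int_0^\infty Ge_0<\infty$, which forces $\mu_\infty=0$ if $\int_0^\infty G=\infty$.

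Every solution of (11) is a difference of two nonnegative solutions. The lemma follows on taking for $\nu$ the coordinate vectors. ∎

Proposition 1 follows from Lemmas 1, 2, 4, 5(a) and 6.

## 5. Proofs of Theorems 1–3

Suppose that $b$ is an integer and

$$\log^*J(t)+3\le\frac t\tau+b\le\log^*x(t)\qquad(t\ge t_0).\tag{14}$$

If $k\tau\ge t_0$, then $J((k+1)\tau)\le T_{k+b-2}$, while $x>T_{k+b-1}$ on $[k\tau,(k+1)\tau]$. Therefore

$$\int_{k\tau}^{(k+1)\tau}G\le\frac{T_{k+b-2}}{T_{k+b-1}}.\tag{15}$$

The series $\sum_lT_l/T_{l+1}$ converges.

PROOF OF THEOREM 1. The bounded case is Lemma 4. If the solution is unbounded, Lemmas 1 and 2 give an integer $b$ for which the second inequality of (14) holds for large $t$. If $h(I)=-\infty$, the first also holds for large $t$. Then $\int_0^\infty G<\infty$ by (15). Lemma 5(a) now keeps $X$ a fixed distance from $\theta$, contrary to hypothesis. ∎

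PROOF OF THEOREM 2. (a) Since $h(I)=+\infty$, we do not have $J(t)=O(t)$. By Lemma 4 every solution is unbounded. By Lemma 3 every solution has $\int_0^\infty G=\infty$. Lemma 6 gives the conclusion.

(b) Here $\log^*J(t)-t/\tau$ is bounded above on $[0,\infty)$. Choose an integer $b$ so large that the first inequality of (14) holds for all $t\ge0$, and that

$$\sum_{l\ge b-2}T_l/T_{l+1}<\varepsilon/2.$$

Take the initial data $x_i\equiv R\eta_i$ and $z_{ji}(0)=\eta_i$. If $R$ is large, (8) with $s=0$ gives the second inequality of (14) for all $t\ge0$. Then $\int_0^\infty G<\varepsilon/2$ by (15), and Lemma 5(b) applies.

(c) Solve (1) and (2) from the given data with $I(t)$ replaced by $(\alpha+1)x(t)$. This system is again linear and cooperative on successive intervals of length $\tau$, so it has a global positive solution. Now define the input to be the resulting function $I(t)=(\alpha+1)x(t)$.

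Then $\dot x\ge x$ and $G\equiv\alpha+1$, so Lemma 6 shows that all the limits equal $\theta$. Lemma 3 gives $\log^*J(t)\le t/\tau+O(1)$. The reverse estimate follows from Lemmas 1 and 2, because $J(t)\ge\min_{[t-1,t]}x$ for $t\ge1$. ∎

PROOF OF THEOREM 3. The hypothesis implies $\theta_m>0$. Suppose that the solution is bounded. By Lemma 1, $x_m<L_m$, and so

$$\limsup x_j=\limsup\,(x_mX_j/X_m)\le L_m\theta_j/\theta_m<\Gamma_j.$$

Hence $S_j=0$ after some time $t_1$, and $P_j=y_j(t_1)$ by (10). But $y_j(t_1)\ne\theta$ by Lemma 5(a). The solution is therefore unbounded, and Theorem 1 gives $h(I)>-\infty$. ∎

## 6. Energy, entropy, and spaced practice

We prove Theorem 4. Assume (5), put $f=I/I^*$, and write $p_\tau(t)=p(t-\tau)$. We compare (1) and (2) with

$$\dot p=\alpha(-p+p_\tau q+f),\qquad \dot q=u(-q+p_\tau p),\tag{16}$$

for continuous nonnegative initial data with $p(0),q(0)>0$. Both systems preserve order among nonnegative subsolutions and supersolutions. Indeed, order up to time $k\tau$ orders the lagged coefficients on $[k\tau,(k+1)\tau]$, where linear comparison applies.

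*Reduction to (16).* Put $A=I^*/\alpha$, so that $\beta v\Omega A^2=\alpha u$. If $(p,q)$ solves (16), then

$$x_i=A\theta_ip,\qquad z_{ji}=\frac{\alpha}{\beta\Omega}\theta_j\theta_iq$$

is a nonnegative solution of (1) and (2). It can be placed below any given solution of the network, by taking $p=\min_ix_i/A$ on the initial interval and $q(0)$ small. So a bounded solution of the network yields a bounded solution of (16).

Conversely, for any solution of the network, the Cauchy–Schwarz inequality shows that

$$p=\frac{1}{A\,\Omega^{1/2}}\Bigl(\sum_ix_i^2\Bigr)^{1/2},\qquad q=\frac\beta\alpha\Bigl(\sum_{j,i}z_{ji}^2\Bigr)^{1/2}\tag{17}$$

is a subsolution of (16). Any initial data for (16) arise in this way. So a bounded solution of (16) yields a bounded solution of the network.

The capacity is therefore $cI^*$, where $c$ is the supremum of $\limsup t^{-1}\int_0^tf$ over those $f$ for which (16) has a bounded solution. After a change of time scale, (16) involves only $\alpha\tau$ and $u/\alpha$.

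*Proof of (b).* If $f\equiv c_0$, then $(p,q)=(1/\sqrt3,\,1/3)$ is an equilibrium of (16). By (17) it bounds every solution of the network with sufficiently small data.

Conversely, let $f$ be constant and $(p,q)$ bounded, and put $\ell=\liminf p$. Then (16) gives $\liminf q\ge\ell^2$ and $\ell\ge f+\ell^3$. Hence $f\le\ell-\ell^3\le c_0$.

*Proof of (a).* We have $c\ge c_0$ by (b), and $c\le1$ by Lemma 4. For a bounded solution of (16), write

$$f=\dot p/\alpha+(p-p_\tau)+p_\tau(1-q).$$

The first two terms have bounded primitives. For $t\ge\tau$ we have $p_\tau\le e^{\alpha\tau}p$. By concavity of the square root,

$$e^{-\alpha\tau/2}p_\tau\le\sqrt{p_\tau p}\le\sqrt q+\frac{p_\tau p-q}{2\sqrt q}=\sqrt q+\frac{\dot q}{2u\sqrt q}.$$

Multiply by $[1-q]^+$ and use $\sqrt q\,[1-q]^+\le c_0$. This gives

$$p_\tau(1-q)\le e^{\alpha\tau/2}\Bigl(c_0+\frac d{dt}\int_0^{q(t)}\frac{[1-s]^+}{2u\sqrt s}\,ds\Bigr).$$

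The last integral is bounded. Averaging gives $c\le c_0e^{\alpha\tau/2}$.

*Proof of (c).* Rescale time so that $\alpha=u=1$. Then $W=p+q$ satisfies

$$\dot W=(p_\tau-1)W+f.$$

We construct periodic functions $f\ge0$ and $\omega>0$, with $f$ continuous and $\omega$ Lipschitz, such that

$$\dot\omega\ge(\omega_\tau-1)\omega+f\quad\text{almost everywhere}.\tag{18}$$

If $p\le\omega$ on $[-\tau,0]$ and $W(0)\le\omega(0)$, comparison on successive intervals of length $\tau$ then gives $p\le W\le\omega$ for all $t\ge0$. By (17), all sufficiently small data for the network give bounded solutions. The idea is to time the pulses so that the lagged signal of each arrives after the potential has decayed, and just before the next pulse.

Fix $B\ge2$, and put $g=4\log B$ and $\lambda=1-1/B$. For large $\tau$, define $D>1$ and the period $\Pi$ by

$$\tau=(D+2g)(1+B/\lambda)-g,\qquad \Pi=\tau+D+g.$$

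Let $\log\omega$ be the continuous, $\Pi$-periodic function that

- rises with slope $B$ on $[-D-2g,\,0]$;
- equals $\log B$ on the plateau $[0,D]$;
- falls with slope $-\lambda$ on $[D,\,\Pi-D-2g]$.

The last interval has length $(D+2g)B/\lambda$, so the fall equals the rise. Both slopes are at least $1/2$ in absolute value, and both sloping intervals are longer than $g$. Hence $\omega\le Be^{-g/2}=1/B$ outside $(-g,\,D+g)$, modulo $\Pi$. Since $\omega(t-\tau)=\omega(t+D+g)$, we have $\omega_\tau\le1/B$ except on the rising intervals.

Choose $f$ continuous and $\Pi$-periodic, vanishing off the plateaus, with $0\le f\le B-1$ and $\int_0^Df=(B-1)(D-1)$. Then (18) holds on each of the three kinds of interval:

- on a rising interval, $\dot\omega/\omega=B\ge\omega_\tau-1$;
- on a falling interval, $\dot\omega/\omega=1/B-1\ge\omega_\tau-1$;
- on a plateau, $(\omega_\tau-1)\omega+f\le1-B+f\le0=\dot\omega$.

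As $\tau\to\infty$ we have $D\to\infty$, and the mean of $f$ is

$$\frac{(B-1)(D-1)}{D+(D+2g)(1+B/\lambda)}\longrightarrow\frac{(B-1)^2}{B^2+2B-2}.$$

This limit exceeds $1-\varepsilon$ if $B$ is large enough, which proves (c).

Finally, a nonzero constant or periodic input satisfies (3). If $\theta_j>0$, it also makes $\int_0^\infty S_j=\infty$, by (1) and $\Gamma_j=0$. The last assertion of Theorem 4 therefore follows from Grossberg's theorem as quoted in §1. ∎
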